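\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\SE}{\mathbb{SE}}
\newcommand{\cSO}{\mathcal{SO}}
\newcommand{\cSE}{\mathcal{SE}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Fu}{\mathsf{F}}
\newcommand{\En}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\title{Fuel and Energy Bounds for Structurally Controllable\\ Bilinear Systems on $\SE(n)$}
\author{Claude}
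\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero pattern on the special Euclidean group $\SE(n)$ can be structurally controllable with only $n$ links, but this says nothing about the effort of steering it.
We bound the worst-case effort for driftless bilinear systems with one input per link, over targets whose translation has length at most one.
Among patterns whose rotational links have maximum degree at most $\Delta\ge3$, the least fuel ($L^1$ cost) is
\[
n^2\max_{r=1,2,\ldots}\; n^{-1/(2r)}(\Delta-1)^{-(r-1)/2}
\]
up to polylogarithmic factors, and a pattern with $n$ links achieves this.
For $\Delta=n^\alpha$, the exponent of $n$ is piecewise linear in $\alpha$ with infinitely many pieces.
Without a degree constraint, the least fuel is $\Theta(n^{3/2}/\sqrt{\log n})$, again achieved with $n$ links.
In contrast, the least energy in unit time among patterns with $M$ links is $\Theta(n^3/M)$.
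The lower bounds hold even for approximate steering, and for all but an exponentially small fraction of target rotations.
\end{abstract}

\section{Introduction}

Structural controllability, which goes back to Lin \cite{Lin}, asks what the zero pattern of a model implies about its controllability.
For bilinear systems, graph conditions for controllability are known on the general linear, special linear and orthogonal groups \cite{Tsope,Cheng,Wang}.
Dilip and Athalye \cite{DA} treated $\SE(n)$, representing rotational links by solid edges and translational links by broken edges.
They showed that the sparsest controllable patterns consist of a solid spanning tree and one broken edge.
For controllability, therefore, all trees are equally good and every further link is redundant.

For linear networks, it is well known that controllability and affordable control are different matters \cite{PZB}.
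On compact groups, routing along a graph gives upper bounds on control time for systems with drift and unbounded inputs \cite{Lee,Chambrion}, and $L^1$ path length has been used as a measure of circuit complexity \cite{Nielsen}.
Two lower bounds are closest to ours.
Frerix and Bruna \cite{FB} showed by counting that approximating a typical orthogonal matrix takes $\Omega(n^2/\log n)$ Givens rotations.
This does not bound the effort, because the angles can be arbitrarily small.
Hamerly et al.\ \cite{Hamerly} showed that a fixed interferometer with $n^2$ phase shifters needs a total phase of order $n^{3/2}$ for a random unitary, and they gave a design of that order.
A control system, however, may use its links any number of times and in an order that depends on the target.
Neither bound takes the interconnection graph into account.

\subsection{Motivation and Contribution}
We ask how far the sparsest patterns of \cite{DA} can be improved, by choosing the tree well or by adding links, once effort is counted.
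\begin{enumerate}[label=(\roman*)]
\item For every bound $\Delta\ge3$ on the solid degree, we give lower and upper bounds on the least worst-case fuel that differ by a factor $O(\log^3n)$. The upper bound uses a sparsest pattern (Theorem \ref{thm:degree}).
\item Without a degree bound, the least fuel is $\Theta(n^{3/2}/\sqrt{\log n})$. A sparsest pattern is then within a constant factor of the complete pattern (Theorem \ref{thm:free}).
\item Extra links do reduce energy. With $M$ links, the optimum is $\Theta(n^3/M)$ (Theorem \ref{thm:energy}).
\end{enumerate}

There are two main new tools.
Lemma \ref{lem:compress} compresses an arbitrary trajectory into a short word of rotations, whose angles are prescribed by graph distance.
Lemma \ref{lem:gather} collects a vector at the root of a tree cheaply, by lending part of the root's amplitude to each subtree in turn.

We also borrow several ideas.
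Our random rounding is Maurey's empirical method \cite{Pisier}, in the multiplicative form used by Campbell \cite{Campbell}, and it is followed by a counting argument as in \cite{FB}.
The rule of emptying the fullest buffer comes from the cup game of Dietz and Sleator \cite{DS}.
The saving of $\sqrt{\log n}$ adapts Lupanov's grouping method \cite{Lupanov}, which was applied to elimination over $\mathbb F_2$ in \cite{PMH}.

\subsection{Organization}
Section \ref{sec:prelim} defines the costs and states the problems.
Section \ref{sec:main} treats fuel, Section \ref{sec:energy} treats energy, and Section \ref{sec:conclusion} concludes.
The lemmas behind the theorems are proved in the Appendix.

\subsection{Notation}
The Lie algebras of $\SO(n)$ and $\SE(n)$ are $\cSO(n)$ and $\cSE(n)$.
We write $(Q,v)\in\SE(n)$ for the map $x\mapsto Qx+v$.
For vectors, $|w|$ is the Euclidean norm, $\|w\|_1$ is the $\ell^1$ norm, and $y\wedge w:=yw^\top-wy^\top$.
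We put $\Omega_{ij}:=e_i\wedge e_j$.
For a unit vector $z$, let $\sigma_z:=I-2zz^\top$, and let $\sigma_i:=\sigma_{e_i}$.
A \emph{sign matrix} is a diagonal matrix with entries $\pm1$.
The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.
Logarithms are natural, $c$ and $C$ denote positive absolute constants, and $n$ is assumed to exceed an absolute constant throughout.

\section{Problem Statement and Preliminaries}
\label{sec:prelim}

\subsection{Structural Controllability on $\SE(n)$}
The standard basis of $\cSE(n)$ consists of the infinitesimal rotations $\Omega_{ij}$, $i<j$, and the infinitesimal translations along $e_1,\ldots,e_n$.
A \emph{pattern} $\Lambda$ is a subset of this basis. Its elements are called \emph{links}, and its span is $\cB_\Lambda$.
Following \cite{DA}, the link $\Omega_{ij}$ is a solid edge $(i,j)$, and the translation along $e_k$ is a broken edge $(k,n+1)$.
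The solid edges form the \emph{solid graph} $\cG$ on $\{1,\ldots,n\}$.
Consider
\begin{equation}\label{eq:sys}
\dot X(t)=B(t)X(t),\qquad B(t)=\sum_{i=1}^m u_i(t)B_i,\qquad X(0)=I,
\end{equation}
where $B_1,\ldots,B_m\in\cB_\Lambda$ and the inputs are piecewise constant on $[0,1]$.
The pattern is \emph{structurally controllable} if \eqref{eq:sys} is controllable for some $m$ and some $B_1,\ldots,B_m$.

\begin{theorem}[{\cite[Th.~3.1 and 4.1]{DA}}]\label{thm:DA}
A pattern is structurally controllable if and only if $\cG$ is connected and there is at least one broken edge.
The sparsest such patterns have $n$ links: a solid spanning tree and one broken edge.
\end{theorem}

\subsection{Problem Formulation}
For $B$ in $\cSE(n)$ or $\cSO(n)$, let $|B|_p$ be the $\ell^p$ norm of its coordinates in the standard basis.

\begin{definition}
The \emph{fuel} of a trajectory of \eqref{eq:sys} is $\int_0^1|B(t)|_1\,dt$, and its \emph{energy} is $\int_0^1|B(t)|_2^2\,dt$.
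Let $B_1,\ldots,B_m$ be the links of $\Lambda$.
Then $\Fu(\Lambda)$ is the supremum, over targets $(Q,v)$ with $|v|\le1$, of the infimum of the fuel needed to reach the target.
The worst-case energy $\En(\Lambda)$ is defined in the same way.
\end{definition}

\begin{problem}\label{p1}
Minimize $\Fu(\Lambda)$ over structurally controllable patterns whose solid graph has maximum degree at most $\Delta$.
\end{problem}

\begin{problem}\label{p2}
Minimize $\En(\Lambda)$ over structurally controllable patterns with $|\Lambda|=M$.
\end{problem}

Our lower bounds hold in the following strong sense.

\begin{definition}\label{def:robust}
The bound $\Fu(\Lambda)\ge L$ holds \emph{robustly} if the set of $Q\in\SO(n)$ within Frobenius distance $\sqrt n/2$ of the rotation part of some point reachable with fuel at most $L$ has Haar probability at most $e^{-n^2/400}$.
The same term is used for energy.
\end{definition}

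\begin{remark}
Any other choice of $B_1,\ldots,B_m\in\cB_\Lambda$ only restricts the available functions $B(t)$.
Hence the lower bounds apply to every realization of the pattern, with costs measured on the links as above.
They also apply to integrable inputs, since averaging over short intervals increases neither cost and moves the endpoint arbitrarily little.
The upper bounds use one input per link.
\end{remark}

\subsection{Preliminaries}
The rotation part of \eqref{eq:sys} satisfies $\dot Q=A(t)Q$, where $A(t)\in\cSO(n)$ is supported on the edges of $\cG$.
For $p=1,2$, let $\ell_p(Q)$ be the infimum of $\int|A|_p\,dt$ over such paths from $I$ to $Q$.
The function $\ell_p$ is subadditive, and it is invariant under inversion and under conjugation by sign matrices.
Suppose that $Q\in\SO(n)$ is a product, in any order, of matrices $U_i\in\SO(n)$ and sign matrices $D_j$.
Moving the sign matrices to the right gives
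\begin{equation}\label{eq:signs}
\ell_p(Q)\le\sum_i\ell_p(U_i)+\ell_p\Big(\prod_jD_j\Big).
\end{equation}

Translations add little to the cost.
Let $(k,n+1)$ be a broken edge, and choose $R\in\SO(n)$ with $|v|Re_k=v$.
Then $(Q,v)=(R,0)(I,|v|e_k)(R^{-1}Q,0)$.
Running the resulting path at constant speed, we obtain, for every structurally controllable pattern,
\begin{equation}\label{eq:reduce}
\Fu(\Lambda)\le1+2\sup_Q\ell_1(Q),\qquad \En(\Lambda)\le\Big(1+2\sup_Q\ell_2(Q)\Big)^2.
\end{equation}

A \emph{net} in $\R^d$ is a maximal set of unit vectors with mutual distances at least $1$.
By comparing volumes, it has at most $3^d$ points.
For every $z\in\R^d$, it contains a point $y$ with $\langle z,y\rangle\ge|z|/2$.
Consequently, its convex hull contains the ball of radius $1/2$.

We use two published results.

\begin{proposition}[{\cite[Th.~5.17]{Meckes}}]\label{prop:conc}
If $Q$ is Haar distributed on $\SO(n)$ and $f$ is $L$-Lipschitz in the Frobenius norm, then
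$\mathbb P\big(f(Q)\ge\mathbb Ef(Q)+t\big)\le e^{-(n-2)t^2/(24L^2)}$ for $t>0$.
\end{proposition}

The trace is $\sqrt n$-Lipschitz and has mean zero, and $\|Q-I\|_F\le\sqrt n$ is equivalent to $\tr Q\ge n/2$.
By invariance,
\begin{equation}\label{eq:ball}
\mathbb P\big(\|Q-Y\|_F\le\sqrt n\big)\le e^{-n^2/200}\qquad\text{for every }Y\in\SO(n).
\end{equation}

\begin{proposition}[Baker--Campbell--Hausdorff formula {\cite[Th.~5.3]{Hall}}]\label{prop:bch}
For sufficiently small matrices $S$ and $K$,
\[
\log(e^Se^K)=S+\int_0^1\psi\big(e^{\ad_S}e^{t\ad_K}\big)K\,dt,\qquad
\psi(z):=1+\sum_{k\ge1}\frac{(-1)^{k+1}}{k(k+1)}(z-1)^k.
\]
\end{proposition}

\section{Main Results}
\label{sec:main}

Fix an integer $\Delta\ge3$ and put $q:=\Delta-1$.
Let $r$ be the least positive integer with $n\le q^{r(r+1)}$, and let
\[
\lambda:=n^{-1/(2r)}q^{-(r-1)/2}.
\]
Then $r=O(\sqrt{\log n})$, and
\begin{equation}\label{eq:lambda}
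\lambda q^{r-1}\le1\le\lambda q^r,\qquad \prod_{j=0}^{r-1}(\lambda q^j)=n^{-1/2}.
\end{equation}
It follows that $\prod_{j=0}^{k-1}(\lambda q^j)\ge n^{-1/2}$ for every $k\ge1$.
Hence $\lambda$ is the maximum of $n^{-1/(2k)}q^{-(k-1)/2}$ over positive integers $k$.

Let $\cT_{n,q}$ be the tree on $\{1,\ldots,n\}$, rooted at $1$, in which the children of $x$ are those of $q(x-1)+2,\ldots,qx+1$ that do not exceed $n$.
Its maximum degree is at most $\Delta$, and it is a star when $\Delta\ge n$.
Let $\Lambda_{n,q}$ be the sparsest pattern formed by $\cT_{n,q}$ and any one broken edge.
The next theorem solves Problem \ref{p1} up to a factor $O(r^2\log^2n)=O(\log^3n)$.

\begin{theorem}\label{thm:degree}
Let $\Delta\ge3$, and let $q$, $r$ and $\lambda$ be as above.
\begin{enumerate}[label=(\roman*)]
\item Every structurally controllable pattern whose solid graph has maximum degree at most $\Delta$ satisfies, robustly,
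\[
\Fu(\Lambda)\ge\frac{c\,n^2\lambda}{r\log^2n}.
\]
\item The sparsest pattern $\Lambda_{n,q}$ satisfies $\Fu(\Lambda_{n,q})\le C\,r\,n^2\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) At most $(q+1)q^{j-1}\le2q^j$ vertices lie at distance $j$ from a given vertex.
By \eqref{eq:lambda}, Lemma \ref{lem:compress} applies with $\gamma_j=q^j$ and gives the bound.

(ii) The \emph{height} of a vertex is its largest distance to a descendant, so leaves have height $0$.
If $x$ has height at least $j$, then $q^j(x-1)\le n-1$.
Thus at most $n/q^j$ non-root vertices have height at least $j$.
Define
\[
\alpha_j:=\frac12\prod_{i=j}^{r-1}(\lambda q^i)\quad(0\le j<r),\qquad \alpha_j:=\frac12\quad(j\ge r).
\]
By \eqref{eq:lambda}, this sequence is nondecreasing and $1/\alpha_1=2\lambda\sqrt n$.
Put $a_1:=1/2$, and put $a_x:=\alpha_j$ for each non-root vertex $x$ of height $j$.
The parent $p(x)$ of such a vertex has $a_{p(x)}\ge\alpha_{j+1}$.

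Let $z$ be a unit vector with $z_1\ge1/2$, and let $\nu_x$ be the norm of its restriction to the subtree of $x$.
We estimate the sum $\sum_{x\ne1}(2a_x+\nu_x)/a_{p(x)}$ of Lemma \ref{lem:gather}.
Vertices of equal height have disjoint subtrees, so their numbers $\nu_x$ add up to at most $\sqrt n$.
Each height $j<r$ therefore contributes at most
\[
2\,\frac{n}{q^j}\,\frac{\alpha_j}{\alpha_{j+1}}+\frac{\sqrt n}{\alpha_1}=4n\lambda.
\]
There are at most $n/q^r\le n\lambda$ other non-root vertices, and each contributes at most $4$.
The lemma gives $U\in\SO(n)$ with $Uz=e_1$, so
\[
\sigma_z=U^{-1}\sigma_1U,\qquad \ell_1(U)\le2\pi(r+1)n\lambda.
\]

Every $Q\in\SO(n)$ is a product of an even number, at most $n$, of reflections $\sigma_w$, where we may take $w_1\ge0$.
For $z:=(w+e_1)/|w+e_1|$, we have $z_1\ge1/\sqrt2$ and $\sigma_ze_1=-w$. Hence $\sigma_w=\sigma_z\sigma_1\sigma_z$.
So $Q$ is a product of at most $4n$ matrices $U^{\pm1}$ as above and an even number of copies of $\sigma_1$.
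By \eqref{eq:signs}, $\ell_1(Q)\le8\pi(r+1)n^2\lambda$, and \eqref{eq:reduce} completes the proof.
\end{proof}

\begin{example}\label{ex:exponent}
Let $\Delta=n^{\alpha+o(1)}$ with $0<\alpha\le1$ fixed.
The optimum in Problem \ref{p1} is $n^{f(\alpha)+o(1)}$, where
\[
f(\alpha)=\max_{k=1,2,\ldots}\Big(2-\frac1{2k}-\frac{(k-1)\alpha}2\Big)=
\begin{cases}
3/2,&1/2\le\alpha\le1,\\
7/4-\alpha/2,&1/6\le\alpha\le1/2,\\
11/6-\alpha,&1/12\le\alpha\le1/6,\\
\quad\vdots
\end{cases}
\]
The slope changes at every point $\alpha=1/(k(k+1))$.
\end{example}

\begin{example}
Let $\cG$ be a connected subgraph of the lattice $\mathbb Z^d$, with $d$ fixed, and add any nonempty set of broken edges.
Lemma \ref{lem:compress} applies with $\gamma_j=(2j+1)^d$, $r=\lceil\log n\rceil$ and $\lambda=1/(e\gamma_{r-1})$.
It gives $\Fu(\Lambda)\ge c_d\,n^2/(\log n)^{d+3}$.
The binary tree has no more links, and by Theorem \ref{thm:degree} its fuel is
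$n^2e^{-\sqrt{\log2\,\log n}}(\log n)^{O(1)}$.
It is cheaper than the lattice by more than any power of $\log n$.
\end{example}

For large degrees, the logarithmic gap can be closed.

\begin{theorem}\label{thm:free}
\begin{enumerate}[label=(\roman*)]
\item Every structurally controllable pattern, including the complete one, robustly satisfies $\Fu(\Lambda)\ge c\,n^{3/2}/\sqrt{\log n}$.
\item If $0<\varepsilon<1/2$ and $\Delta\ge n^{1/2+\varepsilon}$, then $\Fu(\Lambda_{n,q})\le C_\varepsilon\,n^{3/2}/\sqrt{\log n}$, where $C_\varepsilon$ depends only on $\varepsilon$.
In particular, the star is optimal up to an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{lem:compress} with $r=1$ and $\lambda=(\log n)^{3/2}/\sqrt n$.
For $r=1$, the lemma places no growth condition on $\cG$.

(ii) The tree $\cT_{n,q}$ has $s\le1+n/q=O(n^{1/2-\varepsilon})$ vertices of degree at least two.
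Apply Lemma \ref{lem:block} with $g=\lceil(\varepsilon/2)\log n\rceil$, so that $3^g\le3n^{0.55\varepsilon}$.
The second term in that lemma is $O(n^{3/2-0.45\varepsilon}\log^2n)$, and the first has the required order.
Now use \eqref{eq:reduce}.
\end{proof}

By Example \ref{ex:exponent}, the exponent $1/2$ in the condition on $\Delta$ cannot be lowered.

\section{Sparsity and Control Energy}
\label{sec:energy}

The preceding theorems show that a well-chosen sparsest pattern is nearly optimal for fuel.
The answer to Problem \ref{p2} is different.

\begin{theorem}\label{thm:energy}
Let $n\le M\le n(n+1)/2$.
Every structurally controllable pattern with $M$ links robustly satisfies $\En(\Lambda)\ge c\,n^3/M$.
Some structurally controllable pattern with $M$ links satisfies $\En(\Lambda)\le C\,n^3/M$.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
The length $\int|A|_2\,dt$ of the rotation part of a trajectory is at most the square root of its energy.
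Let $N:=\lfloor n^2/(500M)\rfloor$.
If $N=0$, then $n^3/M<500n$.
A path of length at most $\sqrt n/4$ ends within Frobenius distance $\sqrt n/2$ of $I$, so \eqref{eq:ball} gives the claim.

If $N\ge1$, put $\rho:=\sqrt{n/(64N)}$.
Let $\cA$ be $\rho$ times a net in the span of the solid links, with the norm $|\cdot|_2$.
Then $N\log|\cA|\le NM\log3\le n^2/400$.
A trajectory of energy at most $Nn/256$ has length at most $N\rho/2$, so it splits into $N$ pieces of length at most $\rho/2$.
On each piece, $\int A\,dt$ lies in the convex hull of $\cA$.
Lemma \ref{lem:round} shows that $\En(\Lambda)\ge Nn/256\ge c\,n^3/M$ robustly.

\emph{Upper bound.}
Let $k:=\lfloor M/n\rfloor$.
Join each of the vertices $1,\ldots,k$ to all other vertices of $\cG$, and add a broken edge.
This uses at most $k(n-1)+1\le M$ links. Place the remaining links arbitrarily.

Let $H$ be the span of $e_1,\ldots,e_k$.
Any $k$-dimensional subspace is carried onto $H$ by rotating through its principal angles with $H$.
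This rotation is $\exp(\sum_i\theta_i\,y_i\wedge w_i)$, with at most $k$ angles $\theta_i\in[0,\pi/2]$ and orthonormal vectors $y_i\in H$, $w_i\perp H$.
Its generator is supported on $\cG$, so it has $\ell_2\le(\pi/2)\sqrt k$.
Every rotation of $H$ has $\ell_2\le\pi\sqrt k$.
Hence an orthogonal involution whose $(-1)$-eigenspace has dimension at most $k$ equals $U^{-1}DU$, where $\ell_2(U)=O(\sqrt k)$ and $D$ is a sign matrix fixing $H^\perp$.

By its real normal form, every $Q\in\SO(n)$ is a product of two orthogonal involutions.
It is therefore a product of at most $2\lceil n/k\rceil$ involutions of the above kind.
The product of the corresponding sign matrices is a rotation of $H$.
So \eqref{eq:signs} gives $\ell_2(Q)=O(n/\sqrt k)$, and \eqref{eq:reduce} gives $\En(\Lambda)=O(n^2/k)=O(n^3/M)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The sparsest controllable patterns on $\SE(n)$ differ widely in worst-case fuel, from order $n^{3/2}/\sqrt{\log n}$ for the star to at least $n^{2-o(1)}$ for the path.
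Under any degree bound $\Delta\ge3$, extra links improve on the best tree by at most a polylogarithmic factor.
For energy, without a degree bound, the optimum is inversely proportional to the number of links.
We have not determined the exact logarithmic factor in Theorem \ref{thm:degree} for $\Delta\le n^{1/2+o(1)}$, nor the cost of an arbitrary individual pattern.

\appendix
\section{Appendix}
\subsection*{Auxiliary Results}

The first two lemmas give the lower bounds.

\begin{lemma}\label{lem:round}
Let $\cA\subset\cSO(n)$ be finite, and let the integer $N\ge1$ and $\rho>0$ satisfy $N\log|\cA|\le n^2/400$ and $N\rho^2\le n/64$.
Call a matrix a \emph{step} if it is either
\begin{enumerate}[label=(\alph*)]
\item $e^K$ with $K\in\cA$, or
\item the endpoint of a path $\dot Z=AZ$, $Z(0)=I$, in $\SO(n)$ such that $\int|A|_2\,dt\le\rho$ and $\int A\,dt$ lies in the convex hull of $\{K\in\cA:|K|_2\le\rho\}$.
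\end{enumerate}
Then the set of rotations within Frobenius distance $3\sqrt n/4$ of a product of $N$ steps has Haar probability at most $e^{-n^2/400}$.
\end{lemma}

\begin{proof}
Recall that $\|A\|_F=\sqrt2\,|A|_2$ and $\|AA'\|_*\le\|A\|_F\|A'\|_F$.
For any path with $\int_0^1|A|_2\,dt\le\rho$, this gives
\begin{equation}\label{eq:taylor}
\Big\|Z(1)-I-\int_0^1A\,dt\Big\|_*=\Big\|\iint_{s<t}A(t)A(s)Z(s)\,ds\,dt\Big\|_*\le\rho^2.
\end{equation}

Let $Y=Y_N\cdots Y_1$ be a product of steps.
For a step of type (a), put $\tilde Y_i:=Y_i$.
For a step of type (b), put $\tilde Y_i:=e^{K_i}$, where $K_i\in\cA$ is random, $|K_i|_2\le\rho$ and $\mathbb EK_i=\int A\,dt$.
Make these choices independently.
Applying \eqref{eq:taylor} to both $Y_i$ and $e^{K_i}$ gives $\|\mathbb E\tilde Y_i-Y_i\|_*\le2\rho^2$.

Let $\tilde Y:=\tilde Y_N\cdots\tilde Y_1$.
Its mean is the product of the matrices $\mathbb E\tilde Y_i$, each of operator norm at most one.
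Telescoping gives $\|\mathbb E\tilde Y-Y\|_*\le2N\rho^2$.
Since $Y$ and $\tilde Y$ are orthogonal,
\[
\mathbb E\|\tilde Y-Y\|_F^2=2\tr\big(Y^\top(Y-\mathbb E\tilde Y)\big)\le4N\rho^2\le n/16.
\]
Thus $Y$ lies within $\sqrt n/4$ of a product of $N$ steps of type (a).
The set in the statement is therefore covered by $|\cA|^N\le e^{n^2/400}$ balls of radius $\sqrt n$, and \eqref{eq:ball} applies.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $\Lambda$ be structurally controllable, let $r\ge1$ be an integer, and let $1=\gamma_0\le\gamma_1\le\cdots\le\gamma_{r-1}$.
Suppose that, for $1\le j<r$, every vertex of $\cG$ has at most $2\gamma_j$ vertices at distance exactly $j$.
If $\lambda>0$ satisfies
\[
\lambda\gamma_{r-1}\le1\qquad\text{and}\qquad\prod_{j=0}^{r-1}(\lambda\gamma_j)\le\frac{(\log n)^{3/2}}{\sqrt n},
\]
then $\Fu(\Lambda)\ge c\,n^2\lambda/(r\log^2n)$ holds robustly.
\end{lemma}

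\begin{proof}
We store the motion in a small factor $e^S$, and we emit a step whenever part of $S$ exceeds its threshold.

\emph{Step 1: thresholds.}
Put $b:=3\log n$ and
\[
\tau_j:=\frac1{40rb}\prod_{i=0}^{j-1}(\lambda\gamma_i)\quad(1\le j\le r),\qquad\tau_j:=\tau_r\quad(j>r).
\]
The ratio $\tau_{j+1}/\tau_j$ equals $\lambda\gamma_j$ for $j<r$ and $1$ for $j\ge r$.
These ratios are nondecreasing and at most one.
Hence $\tau_j$ is nonincreasing, and
\begin{equation}\label{eq:convex}
\frac{\tau_{i+j}}{\tau_i}\ge\frac{\tau_{j+1}}{\tau_1}\qquad(i,j\ge1).
\end{equation}
Let $d$ be the distance in $\cG$, and define a norm on $\cSO(n)$ by
\[
\|S\|_\tau:=\sum_{x<y}\frac{|S_{xy}|}{\tau_{d(x,y)}}.
\]
Partition the pairs of vertices into \emph{cells}.
Each pair at distance less than $r$ is a cell by itself, and all other pairs together form the \emph{far cell}.
Let $S^\Gamma$ be the part of $S$ supported on a cell $\Gamma$.
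Call $\|S^\Gamma\|_\tau$ the \emph{level} of $\Gamma$, and let $h(S)$ be the largest level.

\emph{Step 2: commutators.}
Suppose that $h(S)\le b$. We claim that, for every vertex $x$,
\begin{equation}\label{eq:row}
\sum_{z\ne x}|S_{zx}|\,\frac{\tau_1}{\tau_{d(z,x)+1}}\le\frac1{20}.
\end{equation}
The vertices at a given distance $j<r$ contribute at most
$2\gamma_j\cdot b\tau_j\cdot\tau_1/\tau_{j+1}=2b\tau_1/\lambda=1/(20r)$.
The far cell contributes at most $b\tau_1\le1/(20r)$.
Adding these $r$ terms proves \eqref{eq:row}.
In particular, the absolute row sums of $S$ are at most $1/20$, so
\begin{equation}\label{eq:small}
\|e^S-I\|_F\le\|S\|_F\le\sqrt n/20.
\end{equation}

Next, $[S,\Omega_{xy}]=(Se_x)\wedge e_y+e_x\wedge(Se_y)$.
Put $i:=d(x,y)$.
The triangle inequality for $d$, together with \eqref{eq:convex} and \eqref{eq:row}, gives
\[
\|(Se_x)\wedge e_y\|_\tau\le\sum_{z\ne x}\frac{|S_{zx}|}{\tau_{i+d(z,x)}}\le\frac1{20\tau_i}=\frac{\|\Omega_{xy}\|_\tau}{20}.
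\]
The other term obeys the same bound.
Since $\|\cdot\|_\tau$ is a weighted $\ell^1$ norm, $\ad_S$ has operator norm at most $1/10$ with respect to it.

\emph{Step 3: products.}
Suppose that $h(S)\le b$ and $\|K\|_\tau\le1$.
We claim that there are $R,R'\in\cSO(n)$ with
\begin{equation}\label{eq:bch}
e^Se^K=e^{S+K+R},\qquad e^Ke^S=e^{S+K+R'},\qquad\|R\|_\tau,\|R'\|_\tau\le\tfrac14\|K\|_\tau.
\end{equation}
Step 2 applies to both $S$ and $K$.
So, for $0\le t\le1$, the operator $T:=e^{\ad_S}e^{t\ad_K}$ satisfies $\|T-I\|\le e^{1/5}-1<1/4$.
As $\sum_k1/(k(k+1))=1$, it follows that $\|\psi(T)-I\|\le1/4$.

Let $Z(s)$ be the right side of the formula in Proposition \ref{prop:bch} for the pair $(sS,sK)$.
It is analytic for $|s|<2$, because $e^{2/5}-1<1$.
The identity $e^{Z(s)}=e^{sS}e^{sK}$ holds for small $s$, and hence for $s=1$.
This proves the claim for $e^Se^K$.
For $e^Ke^S$, apply it to $(-S,-K)$ and take inverses.

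\emph{Step 4: compression.}
Let $Q'$ be the rotation part of a point reached with fuel at most $L$.
After subdividing time, $Q'$ is a product of factors $e^K$, where each $K$ is supported on $\cG$ and $\|K\|_\tau=|K|_1/\tau_1\le1$.
These norms add up to at most $L/\tau_1$.

We read the factors in time order and keep the partial product in the form $e^SY$, starting from $S=0$ and $Y=I$.
Each round starts with $h(S)\le1$ and proceeds as follows.
\begin{itemize}
\item \emph{Absorb} the next factor: use \eqref{eq:bch} to write $e^Ke^S=e^{S'}$, and replace $S$ by $S'$.
This increases $\|S\|_\tau$ by at most $\frac54\|K\|_\tau$, and afterwards $h(S)\le9/4$.
\item While $h:=h(S)>1$, \emph{emit}: choose a cell $\Gamma$ of level $h$ and put $P:=S^\Gamma/h$, so that $\|P\|_\tau=1$.
Use \eqref{eq:bch} to write $e^Se^{-P}=e^{S-P+R}$.
Replace $S$ by $S-P+R$ and $Y$ by $e^PY$.
This leaves $e^SY$ unchanged and decreases $\|S\|_\tau$ by at least $3/4$.
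\end{itemize}

To justify these uses of \eqref{eq:bch}, we show by induction that $h(S)\le b$ throughout.
Let $\Phi:=\sum_\Gamma\exp\|S^\Gamma\|_\tau$.
After an absorption, $\Phi\le e^{9/4}n^2\le n^3$.
In an emission, subtracting $P$ lowers $\Phi$ by $e^h(1-e^{-1})$ and leaves all levels at most $h$.
Adding $R$ raises the levels by amounts whose sum is at most $1/4$, so it raises $\Phi$ by at most $e^h(e^{1/4}-1)$.
The net change is negative.
Thus $\Phi\le n^3$, and so $h(S)\le b$, at all times.

Since $\|S\|_\tau\ge0$, there are at most $\frac43\cdot\frac54\,L/\tau_1\le2L/\tau_1$ emissions in total.
At the end, $\|Q'-Y\|_F\le\sqrt n/20$ by \eqref{eq:small}.

\emph{Step 5: counting.}
Let
\[
\cA:=\{0\}\cup\{\pm\tau_{d(x,y)}\Omega_{xy}:x<y\},\qquad N:=\Big\lfloor\frac{n^2}{800\log n}\Big\rfloor,\qquad\rho:=\tau_r.
\]
Then $|\cA|\le n^2$, and the hypothesis on $\lambda$ gives $\rho^2\le(\log n)/n$.
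So the assumptions of Lemma \ref{lem:round} hold.
A matrix $P$ emitted from the far cell is a convex combination of matrices $\pm\tau_r\Omega_{xy}\in\cA$, so $e^P$ is a step of type (b).
Every other emitted $P$ belongs to $\cA$.

Take $L:=N\tau_1/2$, which is at least $c\,n^2\lambda/(r\log^2n)$.
After padding with identity matrices, $Y$ is a product of $N$ steps.
Every rotation within $\sqrt n/2$ of $Q'$ is within $3\sqrt n/4$ of $Y$, and Lemma \ref{lem:round} completes the proof.
\end{proof}

The last two lemmas give the upper bounds on fuel.

\begin{lemma}\label{lem:gather}
Let $\cG$ be a tree with root $o$, and let $p(x)$ be the parent of $x$.
Let the numbers $a_x\ge0$ satisfy $a_o=1/2$, $a_x\le a_{p(x)}$ and $a_{p(x)}>0$ for all $x\ne o$.
Let $z$ be a unit vector with $z_o\ge1/2$, and let $\nu_x$ be the norm of its restriction to the subtree formed by $x$ and its descendants.
Then there is $U\in\SO(n)$ with $Uz=e_o$ and
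\[
\ell_1(U)\le\frac\pi2\sum_{x\ne o}\frac{2a_x+\nu_x}{a_{p(x)}}.
\]
\end{lemma}

\begin{proof}
After conjugating by a sign matrix that fixes $e_o$, we may assume that $z\ge0$ entrywise.
We define a recursive procedure that \emph{clears} a vertex $x$ with parent $p$.
It is called when the subtree of $x$ still holds its original entries and $p$ holds a value $y\ge a_p$.
It makes that subtree zero, leaves $(y^2+\nu_x^2)^{1/2}$ at $p$, and changes no other entry.
\begin{enumerate}
\item If $z_x<a_x$, rotate along the edge $(p,x)$, keeping both entries nonnegative, until $x$ holds $a_x$.
This is possible because $a_x\le a_p\le y$.
The angle is at most $\arcsin(a_x/y)\le(\pi/2)a_x/a_p$.
\item Clear the children of $x$ one after another.
The value at $x$ starts at no less than $a_x$ and is not decreased by a completed call, so each call is allowed.
\item Now $x$ holds some $w\in[0,a_x+\nu_x]$, and $p$ holds some $y'\ge0$.
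Conservation of norm gives $y'^2+w^2=y^2+\nu_x^2\ge a_p^2$.
Rotate along $(p,x)$ to make the entry at $x$ zero.
The angle is $\arcsin\big(w/\sqrt{y'^2+w^2}\big)\le(\pi/2)(a_x+\nu_x)/a_p$.
\end{enumerate}
Clearing all children of $o$ turns $z$ into $e_o$.
Every non-root vertex is cleared exactly once, and adding the angles gives the bound.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\cG$ be a tree with $s$ vertices of degree at least two.
For every integer $1\le g\le n$ and every $Q\in\SO(n)$,
\[
\ell_1(Q)\le C\Big(\frac{n^{3/2}}{\sqrt g}+s\,n\,g\,3^g\log n\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: plane rotations.}
Let $w\perp e_i$ be a unit vector and let $0\le\theta\le\pi/2$.
Then $\exp(\theta\,e_i\wedge w)=\sigma_z\sigma_i$, where $z:=\cos(\theta/2)e_i-\sin(\theta/2)w$.
Root the tree at $i$, and apply Lemma \ref{lem:gather} with $a_x=1/2$ at vertices that have children and $a_x=0$ elsewhere.
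Together with \eqref{eq:signs}, this gives
\[
\ell_1\big(\exp(\theta\,e_i\wedge w)\big)\le\pi\big(4s+\theta\|w\|_1\big).
\]
In particular, any rotation in a coordinate plane costs $O(s)$.
So any sign matrix in $\SO(n)$ costs $O(sn)$.
For a set $J$ of at most $g$ vertices, any rotation of $\R^J$ costs $O(sg^2)$.
Let $y\in\R^J$ and $w\perp\R^J$ be unit vectors.
Conjugating by a rotation of $\R^J$ that takes $y$ to some $\pm e_i$, we get
\begin{equation}\label{eq:fan}
\ell_1\big(\exp(\theta\,y\wedge w)\big)=O\big(sg^2+\theta\|w\|_1\big).
\end{equation}

\emph{Step 2: one pass of elimination.}
Split the vertices into $\lceil n/g\rceil$ blocks of size at most $g$.
We reduce $Q$ to $I$, one block of columns at a time, by multiplying on the left by rotations and sign matrices.
By \eqref{eq:signs}, all sign matrices together cost $O(sn)$.

Suppose that the current matrix $W$ agrees with $I$ in the rows and columns of all earlier blocks.
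Let $J$ be the next block, and fix a net in $\R^J$.
Let $W_J$ be the $J\times J$ submatrix of $W$.
For $x\notin J$, let $z_x\in\R^J$ be the part of row $x$ in the columns $J$.
It is zero if $x$ is in an earlier block.

A \emph{pass} begins by multiplying by an orthogonal map of $\R^J$ that makes $W_J$ symmetric positive semidefinite.
Such a map exists by the polar decomposition, and it does not decrease $\tr W_J$.
Put $\delta:=|J|-\tr W_J\le g$.
The eigenvalues of $W_J$ lie in $[0,1]$, and $\sum_{x\notin J}|z_x|^2=|J|-\tr W_J^2$.
Hence
\begin{equation}\label{eq:delta}
\delta\le\sum_{x\notin J}|z_x|^2\le2\delta.
\end{equation}

Assign each $x\notin J$ to a net point $y(x)$ with $\langle z_x,y(x)\rangle\ge|z_x|/2$.
For each net point $y$ in turn, let
\[
w:=\sum_{x:\,y(x)=y}\langle z_x,y\rangle e_x.
\]
If $w\ne0$, multiply $W$ by $\exp(\theta\,y\wedge w/|w|)$, where $\tan\theta=|w|$.
This changes only rows in $J$ and in the support of $w$.
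So it affects neither the earlier blocks nor the rows assigned to other net points.
The vector $w$ is a restriction of the unit vector $Wy$, so $|w|\le1$.
The trace of $W_J$ increases by
\[
(\cos\theta-1)\,y^\top W_Jy+|w|\sin\theta\;\ge\;\sqrt{1+|w|^2}-1\;\ge\;|w|^2/3.
\]
By \eqref{eq:delta}, the total increase over all net points is at least $\delta/12$.
Thus each pass multiplies $\delta$ by at most $11/12$.

Since $\theta\le|w|$, the terms $\theta\|w\|_1/|w|$ add up to at most $\sum_{x\notin J}|z_x|\le\sqrt{2n\delta}$.
By \eqref{eq:fan}, the pass costs $O(sg^23^g+\sqrt{n\delta})$.

\emph{Step 3: exact termination.}
After $O(\log n)$ passes and one more polar step, $W_J$ is positive semidefinite and $\delta\le1/n$.
Let $y_i$ be an orthonormal eigenbasis of $W_J$, with eigenvalues $\cos\theta_i$ and $\theta_i\in[0,\pi/2]$.
Then $\theta_i=O(n^{-1/2})$ and
\[
Wy_i=\cos\theta_i\,y_i+\sin\theta_i\,w_i.
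\]
The vectors $w_i$ with $\theta_i\ne0$ are orthonormal, and they vanish on $J$ and on the earlier blocks.
The product of the corresponding rotations $\exp(\theta_i\,y_i\wedge w_i)$ takes each $Wy_i$ to $y_i$.
By \eqref{eq:fan}, it costs $O(sg^3)$.
The columns $J$, and hence the rows $J$, now agree with those of $I$.

Summing the geometric series for $\sqrt\delta$, one block costs $O(\sqrt{ng}+sg^23^g\log n)$.
Summing over the blocks proves the lemma.
\end{proof}

\end{document}
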